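# A sharp Dvoretzky–Kiefer–Wolfowitz inequality for random Bernstein polynomials of every degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $m$-th Bernstein polynomial of the uniform empirical distribution function satisfies the Dvoretzky–Kiefer–Wolfowitz inequality with the constant $2$ in the exponent replaced by $2/\big(1-2\binom{2m}{m}4^{-m}\big)$. This holds for every degree $m\ge2$, every sample size and every deviation, and the constant is optimal for each $m$. The case $m=2$ is a recent inequality of Adell, Alcalá and Sangüesa, and the limit $m\to\infty$ is Massart's theorem. The proof rests on a maximal inequality for random positive linear operators whose kernels increase in the hazard rate order. For smooth positive densities, we obtain Bernstein confidence bands which are strictly narrower than the classical one.

## 1. Introduction

Positive linear operators provide a simple way to smooth an empirical distribution function. Let $Y_n$ be the empirical distribution function of $n$ independent observations from a distribution function $F$ on $[0,1]$. The random Bernstein polynomial
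$$B_m(Y_n;x)=\sum_{k=0}^mY_n(k/m)\binom mk x^k(1-x)^{m-k}$$
goes back to Vitale [15] and was studied by Babu et al. [4] and Leblanc [8], among others. It is known [8] that smoothing lowers the pointwise variance by a term of order $n^{-1}m^{-1/2}$.

Nonasymptotic confidence bands have made little use of this gain. They rely on the Dvoretzky–Kiefer–Wolfowitz (D-K-W) inequality [6] with Massart's constant [9],
$$P(\|Y_n-F\|>\delta)\le2e^{-2n\delta^2},\qquad\delta>0,\tag{1}$$
together with the fact that smoothing does not increase the supremum norm. This is how Adell, Alcalá and Sangüesa treat Bernstein operators [1] and Weierstrass-type operators [2].

There is one notable exception. For the uniform distribution and $m=2$, it is shown in [1, Corollary 4.4] that
$$P(\|B_2(Y_n;x)-x\|>\delta)\le2e^{-8n\delta^2}.\tag{2}$$
In degree $m$, the same argument gives the constant $2(1-2^{1-m})^{-2}$, which is exponentially close to $2$.

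In this paper, we ask which inequalities lie between (2) and (1). The answer is that, for the uniform distribution and all $m\ge2$, $n\ge1$ and $\delta>0$,
$$P(\|B_m(Y_n;x)-x\|>\delta)\le2\exp\Big(-\frac{2n\delta^2}{\kappa_m}\Big),\qquad\kappa_m=1-\frac{2}{4^m}\binom{2m}m,\tag{3}$$
and that $\kappa_m$ cannot be decreased for any $m$ (Theorem 4.1). In other words, smoothing acts on (1) as if the sample size were $n/\kappa_m$.

The phenomenon is not confined to the uniform distribution. If $F$ has a density with values in $[a,b]$, $a>0$, then (Theorem 5.1)
$$P(\|B_m(Y_n;x)-B_m(F;x)\|>\delta)\le2\exp\Big(-\frac{2n\delta^2}{\kappa}\Big),\qquad\kappa=1-\frac{3a}{8\sqrt{bm}}.\tag{4}$$

Inequality (2) concerns a single binomial random variable, whereas the process in (3) has $m-1$ degrees of freedom. General tools, such as Talagrand's inequality, detect the reduced variance but add the expected supremum to the deviation.

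The work closest to ours in method is Reeve's proof of (1) [14], which combines an exponential reverse martingale with a minimax argument. Smoothing destroys the martingale property. We observe that a stochastic ordering survives, and that this is enough for a maximal inequality, as in the theory of demimartingales of Newman and Wright [11]. To reach the exact constant, we combine an identity for the third moment of the estimator with a two-point inequality of Latała and Oleszkiewicz [7].

General operators are considered in Section 2, and the required moments are given in Section 3. Sections 4 and 5 contain the results on confidence bands, and Section 6 summarizes them. All proofs are in the Appendix.

## 2. Ordered random positive linear operators

Throughout, $n\ge1$ and $m\ge2$ are integers, $\|\cdot\|$ is the supremum norm, and $\sigma^2(x)=x(1-x)$. The observations $X_1,\dots,X_n$ are independent copies of a random variable $X$ with distribution function $F$.

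Let $I$ be an interval and let $(\pi_x,\ x\in I)$ be measures on $\mathbb R$ of mass at most $1$. Set $L(f;x)=\int f\,d\pi_x$ and $G_x(\theta)=\pi_x([\theta,\infty))$. We assume that $G_x(\theta)$ is right-continuous in $x$, so that suprema over $I$ reduce to countable ones. With $W_x=G_x(X)$, we have
$$L(Y_n;x)=\frac1n\sum_{i=1}^nG_x(X_i),\qquad L(F;x)=\mathbb EW_x.$$
We call $L$ *ordered* if
$$G_x(\theta)G_y(\theta')\ge G_x(\theta')G_y(\theta),\qquad x<y,\quad\theta<\theta'.\tag{5}$$
For probability measures, this is the hazard rate order. It holds whenever $(\pi_x)$ has a monotone likelihood ratio. Thus the identity operator, the Bernstein and Szász–Mirakyan operators, and convolutions with log-concave densities are ordered.

**Lemma 2.1.** *Let $L$ be ordered, let $J\subseteq I$ be countable, and let $\mu,\epsilon>0$. Suppose that the numbers $\lambda_x>0$ satisfy $\mathbb Ee^{\lambda_xW_x}\le e^\mu$, $x\in J$. Then,*
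$$P\big(\lambda_xL(Y_n;x)\ge\mu+\epsilon\ \text{ for some }x\in J\big)\le e^{-n\epsilon}.$$

For a single point, this is Chernoff's inequality. The lemma says that nothing is lost by considering all points at once. For the identity operator, it reduces to the martingale bound in [14].

For $u>0$, define $\eta(u)\in(0,1)$ by
$$\eta(u)-1-\log\eta(u)=u^2/8.\tag{6}$$
Let $0<\kappa\le1$. For a $[0,1]$-valued random variable $W$ with mean $p$, consider the condition
$$\big(\mathbb Ee^{uW/\kappa}\big)^\kappa\le1+\frac{pu}{\eta(u)},\qquad0<u\le5.\tag{7}$$
By Lemma A.1, it is implied by
$$\big(\mathbb Ee^{uW/\kappa}\big)^\kappa\le1+p(e^u-1),\qquad u>0.\tag{8}$$
Condition (8) is a one-sided dual form of a strong data processing inequality (cf. Ahlswede and Gács [3]). The small gap between (7) and (8) is used in our proof of (3).

**Theorem 2.2.** *Let $L$ be ordered, and assume that every $W_x$ satisfies (7). Then,*
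$$P\Big(\sup_{x\in I}\big(L(Y_n;x)-L(F;x)\big)>\delta\Big)\le e^{-2n\delta^2/\kappa},\qquad\delta>0.$$

By convexity, (8) always holds for $\kappa=1$, so this theorem contains (1). The following criteria give smaller values of $\kappa$.

**Proposition 2.3.** *Let $1/2\le\kappa<1$ and $d=1-\kappa$. Each of the following conditions implies (8):*

(a) $W\le1-d(1-p)$ *a.s.;*

(b) $W\ge d$ *a.s.;*

(c) $\mathbb EW(1-W)\ge d\,\sigma(p)$.

## 3. Moments of random Bernstein polynomials

In this section and the next, $X$ is uniform on $[0,1]$ and $L=B_m$. Let $S_m(x)$ be binomial with parameters $m$ and $x$. Then $W_x$ takes each of the values $P(S_m(x)\ge k)$, $k=1,\dots,m$, with probability $1/m$, and $\mathbb EW_x=x$.

For $0\le s\le1/4$, let
$$g_m(s)=\frac4\pi\int_0^{\pi/2}(1-4s\sin^2\theta)^{m-1}\cos^2\theta\,d\theta=\sum_{k=0}^{m-1}\binom{m-1}k\binom{2k}k\frac{(-s)^k}{k+1}.\tag{9}$$
This function is decreasing, and
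$$d_m:=g_m(1/4)=\frac2{4^m}\binom{2m}m=1-\kappa_m\le\frac2{\sqrt{\pi m}}.\tag{10}$$

**Theorem 3.1.** *Let $x\in(0,1)$. Then,*
$$D_m(x):=\mathbb EW_x(1-W_x)=\sigma^2(x)\,g_m(\sigma^2(x)),\tag{11}$$
*and*
$$\mathbb EW_x(1-W_x)(1-2W_x)=(1-2x)T_m(x),\qquad T_m(x)=\frac{\sigma^2(x)}m\sum_{i=0}^{m-1}\sum_jP(S^{(i)}=j)^3,\tag{12}$$
*where $S^{(i)}$ is the sum of independent copies of $S_i(x)$ and $S_{m-1-i}(1-x)$. Moreover,*
$$0\le T_m(x)\le\rho_m:=\frac{11}{75(m-1)}.\tag{13}$$

Formula (11) is a form of the classical expression for the mean difference of the binomial law (Ramasubban [13]). Formula (12) determines the sign of the third-order term, and (13) bounds its size uniformly in $x$.

## 4. Confidence bands for the uniform distribution

Our main result is the following.

**Theorem 4.1.** *Let $F(x)=x$, $0\le x\le1$. For all $m\ge2$, $n\ge1$ and $\delta>0$,*
$$P\Big(\sup_{0\le x\le1}\big(B_m(Y_n;x)-x\big)>\delta\Big)\le e^{-2n\delta^2/\kappa_m}.\tag{14}$$
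*The same bound holds for $x-B_m(Y_n;x)$, and hence (3) holds.*

*Conversely, fix $m$. If the probability in (14) or in (3) is at most $Ce^{-cn\delta^2}$ for all $n$ and $\delta$, with $C<\infty$, then $c\le2/\kappa_m$.*

As $m\to\infty$, $B_m(Y_n;x)$ tends to $Y_n(x)$ at every continuity point of $Y_n$. Hence (3) implies (1). Since the factor $2$ in front of (1) is optimal, the one in (3) cannot be replaced by a smaller constant independent of $m$.

The optimal constant in the exponent satisfies
$$\frac2{\kappa_m}=2+\frac4{\sqrt{\pi m}}+O(1/m).$$
The table compares it with the constant given by the argument in [1]. The last row is the width of the resulting band relative to the D-K-W band.

| $m$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $2(1-2^{1-m})^{-2}$ | 8 | 3.556 | 2.612 | 2.276 | 2.008 | 2.000 |
| $2/\kappa_m$ | 8 | 5.333 | 4.414 | 3.938 | 3.088 | 2.254 |
| $\sqrt{\kappa_m}$ | 0.5 | 0.612 | 0.673 | 0.713 | 0.805 | 0.942 |

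## 5. Confidence bands for $F$

We now drop the assumption of uniformity.

**Theorem 5.1.** *Assume that $F$ has a density $f$ on $[0,1]$ with $0<a\le f\le b$. Then (4) holds for all $m\ge2$, $n\ge1$ and $\delta>0$.*

By Theorem 4.1, the order $m^{-1/2}$ of the gain cannot be improved in general. We do not claim that the constant $3/8$ is optimal.

Let $\alpha\in(0,1)$, and denote by $\Delta=\sqrt{\log(2/\alpha)/(2n)}$ the half-width of the D-K-W band.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $f$ be Lipschitz with constant $M$. Then,*
$$P\Big(\|B_m(Y_n;x)-F(x)\|>\Big(1-\frac{3a}{16\sqrt{bm}}\Big)\Delta+\frac M{8m}\Big)\le\alpha.$$
*This half-width is strictly less than $\Delta$ whenever $m>8bM^2n/(9a^2\log(2/\alpha))$.*

The band in [1, Corollary 4.2] has half-width $2\Delta$, and no splitting of the error based on (1) alone can go below $\Delta$. On the other hand, that band allows a smaller degree and needs less information on $F$. For $M>0$, our improvement over $\Delta$ is of second order as $n\to\infty$.

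## 6. Conclusions

(a) For the uniform distribution, we have found the optimal exponent in the D-K-W inequality for random Bernstein polynomials of each degree. The result joins the inequality of [1] to Massart's theorem, with no restriction on the sample size or the confidence level.

(b) For any ordered positive linear operator, a D-K-W inequality with sample size $n/\kappa$ follows from a pointwise bound on the moment generating function of a single observation.

(c) For densities bounded above and away from zero, Bernstein smoothing improves the exponent by a term of order $m^{-1/2}$. If the density is also Lipschitz, this gain exceeds the bias for large degrees.

## Appendix. Proofs of the results

### A.1. Ordered operators

**Proof of Lemma 2.1.** We may assume that $J$ is finite and that no $W_x$ vanishes a.s. Increasing $\lambda_x$ enlarges the event, so we may also assume that $\mathbb Ee^{\lambda_xW_x}=e^\mu$. Let $\nu_x$ be the probability measure with density $e^{\lambda_xG_x-\mu}$ with respect to $dF$.

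Let $x<y$. By (5), if $\lambda_yG_y-\lambda_xG_x$ is positive at some point, then it is nonnegative to the right of that point. Therefore, for any $\theta$, the measure $\nu_y-\nu_x$ is either nonpositive on $(-\infty,\theta)$ or nonnegative on $[\theta,\infty)$. Its total mass is $0$, so $\nu_x$ is stochastically smaller than $\nu_y$.

Write $J=\{x_1>\dots>x_k\}$ and $P_j=\nu_{x_j}^{\otimes n}$. Let $A_j\subseteq\mathbb R^n$ be the set of samples for which $\lambda_xL(Y_n;x)\ge\mu+\epsilon$ at one of the points $x_1,\dots,x_j$, and let $A_0=\emptyset$. These sets are coordinatewise decreasing. Hence $P_j(A_{j-1})\ge P_{j-1}(A_{j-1})$ for $j\ge2$.

On $A_j\setminus A_{j-1}$, the density of $P_j$ is at least $e^{n\epsilon}$. Thus,
$$e^{n\epsilon}P(A_k)\le\sum_{j=1}^k\big(P_j(A_j)-P_j(A_{j-1})\big)\le P_k(A_k)\le1.\qquad\square$$

Set $\beta(u)=u/(e^u-1)$ and $\varepsilon(u)=\beta(u)/\eta(u)-1$.

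**Lemma A.1.** *The function $\eta$ is convex, $1-\eta(u)\le3u/(6+u)$, and $\varepsilon(u)>0$. Moreover,*
$$\varepsilon(u)\ge\frac{u^3}{288}\quad(0<u\le5),\qquad\varepsilon(u)\ge1.44\,\frac{u^3}{288}\quad(3.5\le u\le5).\tag{15}$$

*Proof.* By (6), $-\eta'=u\eta/(4(1-\eta))>0$, and
$$(\eta')^2=\frac12\int_0^1\frac{t\eta^2}{1-t+t\eta}\,dt.$$
The right-hand side increases with $\eta$, which proves convexity. With $v=1-\eta$, a comparison of coefficients gives
$$\frac{u^2}8=\sum_{k\ge2}\frac{v^k}k\ge\frac{v^2}{2(1-v/3)^2},$$
that is, $v\le3u/(6+u)$.

Let $\Gamma=u^2/8-(\beta-1-\log\beta)$ and $z_k=u^2/(2\pi k)^2$. We have
$$\beta-\log\beta=\frac u2\coth\frac u2+\log\frac{\sinh(u/2)}{u/2}.$$
The partial fraction expansion of $\coth$ and the product formula for $\sinh$ therefore give
$$\Gamma=\sum_{k\ge1}\Big(3z_k-\frac{2z_k}{1+z_k}-\log(1+z_k)\Big)\ge\frac52\sum_{k\ge1}\frac{z_k^2}{1+z_k}\ge\frac{u^4}{576(1+z_1)}.$$
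In particular, $\beta>\eta$. Since $\Gamma=\int_\eta^\beta(1/t-1)\,dt$, we have both $\Gamma\le\varepsilon(1-\eta)$ and $\Gamma\le\log(1+\varepsilon)$.

The first bound yields $288\varepsilon/u^3\ge(1+u/6)/(1+z_1)\ge1$ for $u\le5$. If $3.5\le u\le5$, then $\Gamma\ge1.33u^3/288>0.19$, and the second bound yields $\varepsilon\ge1.09\,\Gamma$. This shows (15). $\square$

**Proof of Theorem 2.2.** We may assume that $\delta<1$. Let $\eta_*=\eta(4\delta)$ and $\Lambda=1-\eta_*+4\delta^2$. By (6), $-\log\eta_*=\Lambda-2\delta^2$. Since $\eta$ lies above its tangent at $4\delta$,
$$\eta(u)\ge\frac{\eta_*}{1-\eta_*}(\Lambda-\delta u),\qquad u>0.\tag{16}$$

Put $p_x=L(F;x)$ and $u_x=\Lambda/(p_x+\delta)$. By Lemma A.1,
$$u_x\le\Lambda/\delta\le4\delta+\min(2,1/\delta)\le5.$$
As $p_xu_x=\Lambda-\delta u_x$, we get from (7) and (16) that $(\mathbb Ee^{u_xW_x/\kappa})^\kappa\le1/\eta_*$.

Apply Lemma 2.1 with $\lambda_x=u_x/\kappa$, $\mu=(\Lambda-2\delta^2)/\kappa$ and $\epsilon=2\delta^2/\kappa$. The result follows because $\lambda_x(p_x+\delta)=\mu+\epsilon$. $\square$

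**Lemma A.2.** *Let $1/2\le\kappa<1$, $d=1-\kappa$, $r=1/\kappa$ and $\gamma=2-r$. For $p\in(0,1)$ and $\lambda\ge0$, set*
$$R(\lambda)=1+p(e^\lambda-1)-\big(1+p(e^{\kappa\lambda}-1)\big)^r.$$
*Then,*
$$R(\lambda)\le\frac d2\big(4\sigma^2(p)\big)^{1-\gamma/3}(e^{\lambda/2}-1)^2.\tag{17}$$
*If $p\ge1/2$, we also have*
$$R(\lambda)\le2d\sigma^2(p)(e^{\lambda/2}-1)^2.\tag{18}$$

*Proof.* The two-point inequality of Latała and Oleszkiewicz [7, Remark 2] states that, for $p\ne1/2$, $1<r\le2$ and $f_0,f_1\ge0$,
$$(1-p)f_0^2+pf_1^2-\big((1-p)f_0^{2/r}+pf_1^{2/r}\big)^r\le C(f_1-f_0)^2,\qquad C=\frac{p^{1-r}-(1-p)^{1-r}}{p^{-r}-(1-p)^{-r}}.$$
We take $f_0=1$ and $f_1=e^{\lambda/2}$.

Write $p=\sigma(p)e^{-a}$, so that $\cosh a=1/(2\sigma(p))$, and let $\ell(t)=\log(\sinh t/t)$. Then
$$C=d\,\sigma(p)e^{-h(r)},\qquad h(r)=\ell(ra)-\ell((r-1)a).$$
The even function $\ell''$ decreases on $(0,\infty)$, by Lazarević's inequality $(\sinh t/t)^3\ge\cosh t$. Hence $h$ is concave on $[1/2,2]$. Since $h(1/2)=0$ and $h(2)=\log\cosh a$, we get $h(r)\ge\frac{2r-1}3\log\cosh a$. This is (17), the case $p=1/2$ following by continuity.

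If $p\ge1/2$, then $1+p(e^{\kappa\lambda}-1)\ge e^{\kappa\lambda/2}$. Therefore,
$$R''-R'=d\sigma^2(p)e^{\kappa\lambda}\big(1+p(e^{\kappa\lambda}-1)\big)^{r-2}\le d\sigma^2(p)e^{\lambda/2}.$$
The right-hand side of (18) satisfies this relation with equality. Both sides of (18) vanish at $0$ together with their first derivatives, so two integrations give (18). $\square$

**Proof of Proposition 2.3.** Assume that $0<p<1$. Let $y(\lambda)\ge p$ be the mean of $W$ under the law tilted by $e^{\lambda W}$, $\lambda\ge0$. Its derivative $y'$ is the tilted variance.

In case (a), $y'\le y(1-d(1-p)-y)$. In case (b), $y'\le(y-d)(1-y)$. In both cases $y'\le\kappa y(1-y)$, so that
$$y(\lambda)\le\frac{pe^{\kappa\lambda}}{1-p+pe^{\kappa\lambda}}.$$
Integrating, we obtain (8).

In case (c), Hermite interpolation at the nodes $0,0,1$ gives
$$e^{\lambda w}\le1+w(e^\lambda-1)-w(1-w)(e^\lambda-1-\lambda),\qquad0\le w\le1.$$
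Note that $e^\lambda-1-\lambda\ge(e^{\lambda/2}-1)^2$. Also, $R(\lambda)\le d\sigma(p)(e^{\lambda/2}-1)^2$ by (17), since $1-\gamma/3\ge1/2$. Taking expectations, we obtain (8). $\square$

### A.2. Moments

**Proof of Theorem 3.1.** For a polynomial $f$ with $f(0)=f(1)=0$ and a bounded integer-valued random variable $S\ge0$, put $\Phi_f(S)=\sum_{k\ge1}f(P(S\ge k))$. Then $m\,\mathbb Ef(W_x)=\Phi_f(S_m(x))$.

Let $p_j=P(S=j)$, and let $\xi_t$ be an independent Bernoulli variable with mean $t$. The polynomial
$$t\mapsto\Phi_f(S+\xi_t)=\sum_{j\ge0}f\big(P(S>j)+tp_j\big)$$
equals $\Phi_f(S)$ at $t=0$ and at $t=1$.

For $f(w)=w(1-w)$, it must therefore be $\Phi_f(S)+t(1-t)\sum_jp_j^2$. We add the $m$ trials one at a time. With $s=\sigma^2(x)$, Parseval's identity gives
$$mD_m(x)=\frac{2s}\pi\sum_{i=0}^{m-1}\int_0^{\pi/2}(1-4s\sin^2\theta)^i\,d\theta=\frac1{2\pi}\int_0^{\pi/2}\frac{1-(1-4s\sin^2\theta)^m}{\sin^2\theta}\,d\theta.$$
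An integration by parts shows (11).

Now let $f(w)=w(1-w)(1-2w)$. Then
$$\Phi_f(S+\xi_t)-\Phi_f(S+\xi_{1-t})=2f(t)\sum_jp_j^3,$$
because both sides are cubics with the same leading coefficient which vanish at $0$, $1/2$ and $1$. Change the $m$ success probabilities from $x$ to $1-x$ one at a time. Since $\Phi_f(S_m(1-x))=-\Phi_f(S_m(x))$, the resulting telescoping sum gives (12).

Finally, the characteristic function $\varphi$ of $S^{(i)}$ satisfies $|\varphi(\theta)|\le e^{-(m-1)s(1-\cos\theta)}$. By the Hausdorff–Young inequality,
$$\sum_jP(S^{(i)}=j)^3\le\Big(\frac1{2\pi}\int_{-\pi}^\pi|\varphi(\theta)|^{3/2}d\theta\Big)^2\le\big(e^{-v}I_0(v)\big)^2,\qquad v=\frac32(m-1)s,$$
where $I_0$ is the modified Bessel function. By Baillon et al. [5, Theorem 1], $\max_{v>0}\sqrt v\,e^{-v}I_0(v)=0.4688\ldots$, whose square is less than $11/50$. This shows (13). $\square$

For $0<\zeta\le1$, let $\Psi(\zeta)=\zeta g_m(\zeta/4)$, so that $4D_m(x)=\Psi(4\sigma^2(x))$ and $\Psi(1)=d_m$. A change of variables in (9) gives
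$$\frac{\Psi(\zeta)}{\sqrt\zeta}=\frac2\pi\int_0^\zeta(1-t)^{m-1}t^{1/2}(1-t/\zeta)^{1/2}\,\frac{dt}t.\tag{19}$$
Thus $\Psi(\zeta)/\sqrt\zeta$ is increasing. Moreover, the integrand is log-concave in $(\log t,\log\zeta)$. Marginals of log-concave functions are log-concave (Prékopa [12]), so $\log\Psi$ is a concave function of $\log\zeta$.

### A.3. The uniform distribution

We first treat $m\ge5$, in which case $\kappa_m>1/2$. We use the notation of Lemma A.2 with $\kappa=\kappa_m$. In particular, $d=d_m$ and $\gamma=(1-2d)/(1-d)$.

**Lemma A.3.** *Let $m\ge5$, $0<x<1/2$ and $(1-x)^{m-1}<d$. Then,*
$$D_m(x)\ge\frac d4\big(4\sigma^2(x)\big)^{1-\gamma/3}+\rho_m(1-2x)^2.$$

*Proof.* Put $N=m-1$ and $q=1-\gamma/3$. We must prove that
$$\Psi(\zeta)\ge d\zeta^q+4\rho_m(1-\zeta)\tag{20}$$
at $\zeta=4\sigma^2(x)$.

We split the degrees into seven ranges $m_1\le m\le m_2$ and assign a number $v$ to each range. With $l=-\log d_{m_1}$, define
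$$v^*=l\,e^{-3l/(2(m_1-1))},\qquad g=g_{m_1}\Big(\frac v{m_1-1}\Big),\qquad U=\frac{11}{75v}\Big(1-\frac{4v}{m_2-1}\Big),$$
$$\Theta(t)=t\,(\pi vt^2)^{-(1-2t)/(3-3t)}.$$
In the last range we take $g=g_7(1/4)=d_7$ instead. In the following table, $v^*$ and $g$ are rounded down, and the last two columns are upper bounds.

| $m$ | $v$ | $v^*$ | $g$ | $\Theta(d_{m_1})$ | $U$ |
|---|---|---|---|---|---|
| 5 | 1/2 | 0.543 | 0.6518 | 0.4972 | 0.1467 |
| 6 | 5/8 | 0.626 | 0.6056 | 0.4765 | 0.1174 |
| 7 | 2/3 | 0.699 | 0.5945 | 0.4599 | 0.1223 |
| 8–9 | 3/4 | 0.764 | 0.5703 | 0.4426 | 0.1223 |
| 10–14 | 0.855 | 0.876 | 0.5445 | 0.4165 | 0.1265 |
| 15–35 | 1.05 | 1.086 | 0.5043 | 0.3730 | 0.1225 |
| 36–$\infty$ | 3/2 | 1.558 | 0.4189 | 0.2974 | 0.0978 |

In every row, $v<v^*$ and $g>\Theta(d_{m_1})+U$. Let $\zeta_0=4v/N<1$.

First, we check that $4\sigma^2(x)\ge\zeta_0$. Since $d\le d_{m_1}$, we have $1-e^{-l/N}<x<1/2$. Hence
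$$N\sigma^2(x)\ge N(1-e^{-l/N})e^{-l/N}\ge l\,e^{-3l/(2N)}\ge v^*>v.$$

Second, we prove (20) at $\zeta_0$, where it reads
$$g_m(v/N)\ge d\zeta_0^{-\gamma/3}+\frac{11}{75v}(1-\zeta_0).$$
The left-hand side is at least $g$, by (9) and the fact that $(1-c/N)^N$ increases with $N\ge c$. The last term is at most $U$. By (10), $\zeta_0\ge\pi vd^2$, so that $d\zeta_0^{-\gamma/3}\le\Theta(d)$. The derivative $\Theta'(t)$ has the sign of $1/t-t+\log(\pi vt^2)$, which is positive on $(0,1)$ because $\pi v>1$. Hence $\Theta(d)\le\Theta(d_{m_1})$, and the claim follows from the table.

Third, we extend (20) to $[\zeta_0,1]$. Define $a$ by $\Psi(\zeta_0)=d\zeta_0^a$. Then $1/2\le a<q$, by (19) and the preceding step. By concavity, $\Psi(\zeta)\ge d\zeta^a$ on $[\zeta_0,1]$. With $\zeta=e^{-2t}$, the function
$$\frac{d(\zeta^a-\zeta^q)}{1-\zeta}=d\,e^{-(a+q-1)t}\,\frac{\sinh((q-a)t)}{\sinh t}$$
decreases in $t$, and so increases in $\zeta$. It is at least $4\rho_m$ at $\zeta_0$. This proves (20). $\square$

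We will also use the inequality
$$\tanh t\le t\big(1-\tfrac13\tanh^2t\big),\qquad t\ge0,\tag{21}$$
which follows by comparing the series of $\operatorname{artanh}z$ and $z/(1-z^2/3)$.

**Proof of (14) for $m\ge5$.** By Theorem 2.2, it suffices to verify (7) for $W_x$, $x\in(0,1)$. Fix $0<u\le5$, and put
$$\lambda=ru,\qquad y=1-2x,\qquad A=1+x(e^u-1),\qquad\tau(t)=\frac{\sinh t-t}{\cosh t-1}.$$
The function $\tau$ increases from $0$ to $1$ on $(0,\infty)$.

The cubic Hermite interpolant of $e^{\lambda w}$ at the nodes $0,\frac12,\frac12,1$ lies above $e^{\lambda w}$ on $[0,1]$. That is,
$$e^{\lambda w}\le1+w(e^\lambda-1)-2(e^{\lambda/2}-1)^2w(1-w)\big(1-\tau(\lambda/2)(1-2w)\big).$$
By Theorem 3.1,
$$\mathbb Ee^{\lambda W_x}\le1+x(e^\lambda-1)-2(e^{\lambda/2}-1)^2\big(D_m(x)-yT_m(x)\tau(\lambda/2)\big).\tag{22}$$

If $x\ge1/2$, then $yT_m(x)\le0$ and $D_m(x)\ge d\sigma^2(x)$. Thus (8) follows from (18) and (22).

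If $(1-x)^{m-1}\ge d$, then $W_x\le1-(1-x)^m\le1-d(1-x)$. Thus (8) follows from Proposition 2.3(a).

In the remaining case, Lemma A.3 applies. Write $\tau=\tau(u)$, and note that $\tau\ge\tau(\lambda/2)$. From (13), (17) and (22), we get
$$\mathbb Ee^{\lambda W_x}\le A^r+2\rho_m(e^{\lambda/2}-1)^2\,y(\tau-y).\tag{23}$$
If $y\ge\tau$, we are done. Assume then that $y=t\tau$ with $0<t<1$, and let
$$K=\beta(u)A=\frac u2\Big(\coth\frac u2-y\Big)\le2.54.$$
By convexity and by Jensen's inequality, respectively,
$$\Big(1+\frac{xu}\eta\Big)^r=\Big(A+\frac{\varepsilon xu}\beta\Big)^r\ge A^r+r\varepsilon xuK^{r-1}\beta^{-r},$$
$$(e^{\lambda/2}-1)^2=\frac{\lambda^2}4\Big(\int_0^1e^{ruz/2}dz\Big)^2\le\frac{r^2u^2}4\beta^{-r}.$$
In view of (23), it is enough to show that
$$\rho_m(1-\gamma/2)K^\gamma\,u\,y(\tau-y)\le\varepsilon xK.$$

The function $(1-\gamma/2)\,2.54^\gamma$ is at most $1.274$ on $[0,1]$. At $\gamma=2/65$, which corresponds to $m=5$, it is at most $1.014$. Hence $\rho_m(1-\gamma/2)K^\gamma\le3/80$ for every $m\ge5$. We are left with the inequality
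$$\frac3{80}\,u\tau^2t(1-t)\le\varepsilon xK,\tag{24}$$
which does not involve $m$.

We have $2x=(1-t)+t(1-\tau)$ and $K=tK_1+(1-t)K_0$, where
$$K_0=\frac u2\coth\frac u2,\qquad K_1=\Big(\frac{u/2}{\sinh(u/2)}\Big)^2.$$
A direct computation and (21) give
$$\frac{(1-\tau)K_0}{K_1}=\frac{1+\coth(u/2)-2/u}{1+\tanh(u/2)}\ge\frac{1+\frac13\tanh(u/2)}{1+\tanh(u/2)}\ge\frac23.$$
By Schwarz's inequality,
$$2xK\ge t(1-t)\Big(\sqrt{K_1}+\sqrt{(1-\tau)K_0}\Big)^2\ge3.299\,t(1-t)K_1.$$

Now $\tau^2/K_1=u^2w(u)^2/9$, where
$$w(u)=\frac{3(\sinh u-u)}{u^2\sinh(u/2)}.$$
Therefore, (24) holds if $\varepsilon\ge0.73\,w(u)^2u^3/288$.

The function $w$ is increasing, being a quotient of two power series in $u^2$ with positive coefficients whose ratios $6\cdot4^k/((2k+2)(2k+3))$ increase. Finally,
$$0.73\,w(3.5)^2<0.96,\qquad0.73\,w(5)^2<1.38.$$
Thus (24) follows from (15). $\square$

**Proof of (14) for $m=2,3,4$.** Remove the atom at $1$ from the measures defining $B_m$. The resulting operator is ordered and has the same centred process as $B_m$. For it, $W_x$ is replaced by $W_x-x^m$, whose mean is $H(x)=x-x^m$.

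Write $\kappa=\kappa_m$ and $t_0=H(x)/(2H(1/2))$. We claim that
$$\log\mathbb Ee^{\lambda(W_x-x)}\le\frac{\kappa\lambda^2}2\,t_0(1-t_0),\qquad\lambda>0,\quad0<x<1.\tag{25}$$
Assume this for the moment. The number $t=(H(x)+\delta)/(2H(1/2)+2\delta)$ lies between $t_0$ and $1/2$, so $t(1-t)\ge t_0(1-t_0)$. Let $\lambda_x=2\delta/(\kappa t)$. Then $\Lambda=\lambda_x(H(x)+\delta)$ does not depend on $x$, and
$$\log\mathbb Ee^{\lambda_x(W_x-x^m)}\le\Lambda-\lambda_x\delta+\frac{\kappa\lambda_x^2}2t(1-t)=\Lambda-\frac{2\delta^2}\kappa.$$
Thus (14) follows from Lemma 2.1.

To prove (25), let $y=1-2x$ and $Z=(W_x-x)/\sigma^2(x)$. Expanding, we find $t_0(1-t_0)=\sigma^2(x)Q_m(y)$, where
$$Q_2=1+y^2,\qquad Q_3=1+\frac{y^2}9(2-y)(4-y),$$
$$Q_4=1+\frac{y^2}7+\frac{y^2}{49}(1-y)(26-22y+7y^2-y^3).$$
Hence $Q_2,Q_3\ge1$ and $Q_4\ge1+y^2/7$. It suffices to find $V$ such that
$$\log\mathbb Ee^{\xi Z}\le V\xi^2/2\quad(\xi>0),\qquad(1-y^2)V\le4\kappa_mQ_m(y).\tag{26}$$

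*Case $m=2$.* Here $4\kappa_2=1$ and $Z=\pm1$, so we take $V=1$.

*Case $m=3$.* Here $4\kappa_3=3/2$, and the values of $Z$ are $-y$ and $(y\pm3)/2$. Put
$$a=3\xi/2,\qquad b=y\xi/2,\qquad c=(2\cosh a+1)/3,\qquad v=1-1/c.$$
Then $\mathbb Ee^{\xi Z}=c\,\mathbb Ee^{bZ'}$, where $Z'\in\{-2,1\}$ has mean $v$. By Hoeffding's lemma,
$$\log\mathbb Ee^{\xi Z}\le\log c+bv+\tfrac98b^2\le\log c+\tfrac14v^2+3b^2.$$
Since $\sinh a\le a(\cosh a+2)/3=a(c+1)/2$,
$$\frac d{da}\Big(\log c+\frac{v^2}4\Big)\le\frac{2a}3\Big(1-\frac v2\Big)\Big(1+\frac v2\Big)\le\frac{2a}3.$$
Thus $\log\mathbb Ee^{\xi Z}\le a^2/3+3b^2$, and (26) holds with $V=\frac32(1+y^2)$.

*Case $m=4$.* Here $4\kappa_4=29/16$. The values of $Z$ are $y\pm(b+c)$ and $-y\pm(b-c)$, where now $b=(5-y^2)/4$ and $c=(1+y^2)/2$. Therefore,
$$\mathbb Ee^{\xi Z}=\cosh(y\xi)\cosh(b\xi)\cosh(c\xi)\big(1+\tanh(y\xi)\tanh(b\xi)\tanh(c\xi)\big).$$
Differentiating, and using (21) and $t/\cosh^2t\le\tanh t$, we see that
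$$\log\cosh t\le\frac{t^2}2-\frac{t^2\tanh^2t}{12}.$$
With $T=\tanh(b\xi)$, this gives
$$\log\mathbb Ee^{\xi Z}\le\frac{\xi^2}2(y^2+b^2+c^2)+\xi^2\Big(|y|cT-\frac{b^2T^2}{12}\Big).$$
Maximizing in $T$, we can take $V=y^2+b^2+c^2+6y^2c^2/b^2$. With $z=y^2$, we have
$$(5-z)^2\big(29+4z-16(1-z)V\big)=91-349z+438z^2+343z^3+5z^4.$$
This is positive, because $349^2<4\cdot91\cdot438$. Hence $16(1-z)V\le29+4z\le29Q_4$, which is (26). $\square$

**End of the proof of Theorem 4.1.** Replacing each $X_i$ by $1-X_i$ turns $B_m(Y_n;x)-x$ into $-\big(B_m(Y_n;1-x)-(1-x)\big)$ a.s. This gives the lower tail, and hence (3).

By (10) and (11), $\operatorname{Var}W_{1/2}=\kappa_m/4$. Suppose that the bound $Ce^{-cn\delta^2}$ holds. Take $\delta=t/\sqrt n$ and apply the central limit theorem at $x=1/2$. For a standard normal variable $Z$, we obtain
$$P(\sqrt{\kappa_m}\,Z/2>t)\le Ce^{-ct^2},\qquad t>0.$$
Letting $t\to\infty$, we get $c\le2/\kappa_m$. $\square$

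### A.4. General distribution functions

**Proof of Theorem 5.1.** Let $d=3a/(8\sqrt{bm})$. Since $a\le1\le b$, we have $d<1/2$. Also, $x^m\le W_x\le1-(1-x)^m$ a.s.

If $x\le1/(2m)$, then $W_x\le1/2$. If $x\ge1-1/(2m)$, then $W_x\ge1/2$. Parts (a) and (b) of Proposition 2.3 cover these two cases.

Otherwise, $\sigma^2(x)\ge s_0:=3/(8m)$. Each interval $((k-1)/m,k/m]$ has probability at least $a/m$. By (19) and the bound $g_m(s)\ge1-(m-1)s$,
$$\mathbb EW_x(1-W_x)\ge a\,\sigma^2(x)g_m(\sigma^2(x))\ge a\,\sigma(x)\sqrt{s_0}\,g_m(s_0)\ge\frac{3a\,\sigma(x)}{8\sqrt m}.$$
The mean $p=B_m(F;x)$ satisfies $p\le bx$ and $1-p\le b(1-x)$. Considering the cases $p\ge x$ and $p\le x$, we get $\sigma^2(p)\le b\,\sigma^2(x)$. Hence Proposition 2.3(c) applies.

Theorem 2.2 now gives the upper tail. The lower tail follows by reflection, since the density $f(1-x)$ satisfies the same bounds. $\square$

**Proof of Corollary 5.2.** By Taylor's formula,
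$$|B_m(F;x)-F(x)|\le\frac{M\sigma^2(x)}{2m}\le\frac M{8m}.$$
Take $\delta=\sqrt\kappa\,\Delta$ in (4), and use $\sqrt\kappa\le(1+\kappa)/2$. The last statement follows by solving $M/(8m)<3a\Delta/(16\sqrt{bm})$ for $m$. $\square$

## References

[1] J. A. Adell, J. T. Alcalá and C. Sangüesa, Random positive linear operators and their applications to nonparametric statistics, arXiv:2508.13931 (2025); accepted in *Test*.

[2] J. A. Adell, J. T. Alcalá and C. Sangüesa, Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators, arXiv:2606.24345 (2026).

[3] R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Ann. Probab.* 4 (1976), 925–939.

[4] G. J. Babu, A. J. Canty and Y. P. Chaubey, Application of Bernstein polynomials for smooth estimation of a distribution and density function, *J. Statist. Plann. Inference* 105 (2002), 377–392.

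[5] J.-B. Baillon, R. Cominetti and J. Vaisman, A sharp uniform bound for the distribution of sums of Bernoulli trials, *Combin. Probab. Comput.* 25 (2016), 352–361; arXiv:0806.2350.

[6] A. Dvoretzky, J. Kiefer and J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Statist.* 27 (1956), 642–669.

[7] R. Latała and K. Oleszkiewicz, Between Sobolev and Poincaré, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, Springer, 2000, 147–168; arXiv:math/0003043.

[8] A. Leblanc, On estimating distribution functions using Bernstein polynomials, *Ann. Inst. Statist. Math.* 64 (2012), 919–943.

[9] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990), 1269–1283.

[10] D. S. Mitrinović, *Analytic Inequalities*, Springer, 1970 (for Lazarević's inequality).

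[11] C. M. Newman and A. L. Wright, Associated random variables and martingale inequalities, *Z. Wahrsch. Verw. Gebiete* 59 (1982), 361–371.

[12] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

[13] T. A. Ramasubban, The mean difference and the mean deviation of some discontinuous distributions, *Biometrika* 45 (1958), 549–556.

[14] H. W. J. Reeve, A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, arXiv:2403.16651 (2024).

[15] R. A. Vitale, A Bernstein polynomial approach to density function estimation, in *Statistical Inference and Related Topics*, Vol. 2, Academic Press, 1975, 87–99.
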